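# Frequency-dependent Blending Control of Regular Linear Systems: Optimal Attenuation and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-frequency design gives a linear controller a small gain on one band and pays for it on the others. Zhang, Heiland, Benner and Du proposed switching among such controllers, with attenuation bounds whose residues are not estimated. We replace switching by a finite-dimensional blending law, for known plants with a regular control channel and measured state and output. For any finite pool of stabilizing linear controllers, the plant is exponentially stabilized. From rest, the squared $L_2$ gain exceeds that of a chosen member by at most $\varepsilon$, with no additive term. For bounded disturbances, the output energy on every time window exceeds that of the best member by an explicit residue, independent of the window's length.

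We prove two optimality results when the disturbance enters only the state equation, through an injective matrix. First, a suitable pool approximates, for all dominance degrees at once, the best long-run gain available to any causal controller of finite gain. Second, suppose that the $H_\infty$ optimum $\gamma_*$ exceeds the noncausal optimum and that a pool member beats $\gamma_*$ on some band. Then the least residue compatible with squared gain $\gamma_*^2+\varepsilon$ has exact order $1/\varepsilon$, and it is infinite at $\varepsilon=0$.

## I. Introduction

Since the work of Zames [2], the usual measure of disturbance attenuation has been the worst-case $L_2$ gain. When most of the disturbance energy lies in a known band, the generalized Kalman–Yakubovich–Popov (gKYP) lemma of Iwasaki and Hara [3] gives controllers that do better on that band. These controllers can do badly when the spectrum leaks or moves.

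Zhang, Heiland, Benner and Du [1] address this by switching among gains designed for different bands. Their Theorem 1 assumes that coupled matrix inequalities with levels $\gamma_i$ are feasible and that no sliding motion occurs. It asserts asymptotic stability and the bounds

$$
\frac{\int_T|z|^2}{\int_T|d|^2}<\max_i\gamma_i^2+\epsilon_T,\qquad
\lim_{t\to\infty}\frac{\int_0^t|z|^2}{\int_0^t|d|^2}<\sum_i\beta_i\gamma_i^2+\epsilon_\infty. \tag{1}
$$

The residues $\epsilon_T,\epsilon_\infty$ are defined from the closed-loop trajectory and have no a priori estimate. The activation fractions $\beta_i$ are related to the spectrum only qualitatively.

Other ways of combining controllers are known. Hespanha and Morse [4] obtain stability under arbitrary switching by choosing suitable realizations. In discrete time with bounded disturbances, Foster and Simchowitz [5] obtain polylogarithmic excess cost over linear feedback, and Baby and Wang [6] obtain such bounds on every window. Nakamura, Ito and Ishii [7] reduce controller switching to learning with experts. The closest result is that of Xu [8], who tracks a weighted average of simulated trajectories. For strongly convex costs and known bounds on the signals, its excess cost over $N$ policies is $O(\log N)$. Goel et al. [9] combine low regret with an optimal competitive ratio, up to an additive term that grows with the horizon. The additive terms in these bounds do not vanish with the disturbance energy, so the bounds give no $L_2$ gain.

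In this paper we obtain a bounded residue together with a true $L_2$ gain, and we determine the limits of that combination.

- **Theorem 1** treats regular plants with $x$ and $z$ measured. It gives stability, a gain bound without residue, and an explicit residue on every window. The asymptotic residue is zero for bounded disturbances of infinite energy. No matrix inequality, sliding assumption, state derivative or known disturbance bound is needed. Unlike the law of [1], the controller is dynamic and blends the pool members.
- **Theorem 2** assumes also that the disturbance has no feedthrough and an injective input matrix. It identifies the optimal long-run gain as a function of the dominance degrees, and approximates this whole function with one controller that is nearly $H_\infty$-optimal.
- **Theorem 3** assumes further that causality raises the $H_\infty$ optimum and that the pool beats this optimum on some band. It shows that staying within $\varepsilon$ of the optimum costs a residue of exact order $1/\varepsilon$.

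Several ingredients are borrowed. Our selector is a continuous-time version of Xu's averaging, including his use of the convexity gap to pay for moving the weights. We add fixed sharing [10], [11] and the standard doubling of an unknown scale. Our guard is in the spirit of the asymmetric two-expert rules of [12], [13]. Theorem 2 is related to the optimality of linear controllers in $H_\infty$ control [14] and to minimax filtering with known band powers [15]. Its endpoint values reflect the approximation phenomenon of Krein and Nudel'man [16]. The mechanism behind Theorem 3 is the one that makes the $H_\infty$ Riccati solution blow up at the optimum [17].

Section II states the problem. Section III gives the controller and the main theorem, and Section IV proves the optimality results. Section V contains an example and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. Signals on $[0,\infty)$ are extended by zero, and $L_2^+=L_2[0,\infty)$. A function of frequency acts on signals as a Fourier multiplier. $RH_\infty$ is the set of proper stable real-rational matrices. We write $\bar d(t)=\operatorname{ess\,sup}_{[0,t]}|d|$ and $y^\pm=\max(\pm y,0)$.

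## II. Preliminaries and Problem Statements

### A. Frequency-dominated signals

Fix a partition of the frequency axis into bands $\Omega_1,\dots,\Omega_J$, with $J\ge2$. Each band is symmetric about zero and is a finite union of intervals of positive length.

**Definition 1** (Dominance degrees, after [1]). For a nonzero $d\in L_2$ with Fourier transform $\mathcal D$, let

$$
E_k(d)=\frac1{2\pi}\int_{\Omega_k}|\mathcal D(\omega)|^2d\omega,\qquad \alpha_k(d)=\frac{E_k(d)}{\|d\|^2}.
$$

For a time window $T$, let $E(T)=\int_T|d|^2$ and $\alpha(T)=\alpha(d\mathbf 1_T)$. A term multiplied by $E(T)=0$ is read as zero.

### B. Revisit of fixed linear controllers

Consider the plant

$$
\dot x=Ax+B_1d+B_2u,\qquad z=Cx+D_1d+D_2u. \tag{2}
$$

Let $\mathbb K$ be the set of internally stabilizing, finite-dimensional, linear time-invariant state feedbacks, static or dynamic. For $K\in\mathbb K$ with closed-loop transfer function $G_K:d\mapsto z$, put

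$$
\gamma_k(K)=\sup_{\omega\in\Omega_k}\sigma_{\max}(G_K(\jmath\omega)),\qquad
\gamma_*=\inf_{K\in\mathbb K}\|G_K\|_\infty .
$$

A gKYP design for $\Omega_k$ is a member of $\mathbb K$ with small $\gamma_k$.

**Assumption 1** (Regularity). The pair $(A,B_2)$ is stabilizable. The matrices $D_2$ and $\begin{bmatrix}A-\jmath\omega I&B_2\\C&D_2\end{bmatrix}$ have full column rank for all real $\omega$.

After a change of input coordinates, $D_2^TD_2=I$. Linear-quadratic theory [18, Chs. 13–14] gives $X\ge0$ and $F$ such that $A_F=A+B_2F$ is Hurwitz and, with $C_F=C+D_2F$,

$$
A_F^TX+XA_F+C_F^TC_F=0,\qquad B_2^TX+D_2^TC_F=0. \tag{3}
$$

The next lemma takes the place of strong convexity of the cost.

**Lemma 1.** There are a symmetric matrix $Y$ and $c_0\ge0$ such that, for all vectors $\xi,w$,

$$
2\xi^TY(A\xi+B_2w)\le-|\xi|^2+c_0|C\xi+D_2w|^2 .
$$

*Proof.* Put $v=w-F\xi$ and $f=A_F\xi+B_2v$. By (3), $2\xi^TXf=|v|^2-|C\xi+D_2w|^2$. Let $A_F^TP+PA_F=-2I$ and $c_0=\|PB_2\|^2$. Then $2\xi^TPf\le-|\xi|^2+c_0|v|^2$. Take $Y=P-c_0X$. ∎

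### C. Problem statement

We are given a pool $K_0,\dots,K_N\in\mathbb K$ and call $K_0$ the *baseline*. The controller measures $x$ and $z$. If $D_1=0$, measuring $x$ is enough. Define

$$
V_N(\alpha)=\min_{0\le i\le N}\sum_k\alpha_k\gamma_k(K_i)^2 .
$$

We seek one stabilizing controller with two properties.

- **(P.1) Global performance.** Its squared $L_2$ gain is at most $\|G_{K_0}\|_\infty^2+\varepsilon$.
- **(P.2) Localized performance.** On every window $T$, its output energy is at most $V_N(\alpha(T))E(T)$ plus an explicit residue.

## III. Frequency-dependent Blending Control

### A. Virtual trajectories and blends

A *trajectory* is a solution of (2) driven by the actual disturbance. Let $(x_i,u_i,z_i)$ be the trajectory under $K_i$. It is computed without $d$ or $\dot x$ by the filter

$$
\dot\xi_i=A\xi_i+B_2(u_i-u),\quad x_i=x+\xi_i,\quad u_i=K_ix_i,\quad z_i=z+C\xi_i+D_2(u_i-u). \tag{4}
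$$

Apart from the direct term $D_1$, the map $d\mapsto(x_i,u_i,z_i)$ is convolution with an exponentially decaying kernel $h_i$. Fix $g\ge1$ with

$$
\|D_1\|+\int_0^\infty(1+t)\max_i\|h_i(t)\|\,dt\le g. \tag{5}
$$

**Definition 2** (Blend). Take finitely many trajectories and piecewise absolutely continuous weights $a_j(t)\ge0$ with sum one. Let $(x^a,u^a,z^a)$ be their weighted average. Their *blend* is the trajectory with input $u=u^a+F(x-x^a)$.

In the variable $v=u-Fx$, the plant and the blend read

$$
\dot x=A_Fx+B_1d+B_2v,\qquad v=\sum_ja_jv_j. \tag{6}
$$

In particular, a blend of blends is a blend. The error $e=x-x^a$ satisfies

$$
z=z^a+C_Fe,\qquad \dot e=A_Fe-f,\qquad f=\sum_j\dot a_jx_j, \tag{7}
$$

where the differential equation holds between jumps of the weights.

### B. Blending logic and system configuration

The design parameters are $\varepsilon\in(0,1]$ and an arbitrary $M_0>0$. A constant $\kappa\in(0,1]$, depending only on the plant, is fixed in (16). Put $\nu=\kappa\varepsilon/g^2$.

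**Level.** Let $\mathcal P(t)=\max_i|(x_i,u_i,z_i)(t)|^2$. Let $M(t)$ be the least number in $\{M_0,2M_0,4M_0,\dots\}$ that is at least $\operatorname{ess\,sup}_{[0,t]}\mathcal P$. An *epoch* is a maximal interval on which $M$ is constant.

**Selector.** At the start of each epoch set $p_i=1/(N+1)$. With $\Lambda=\sum_jp_j|z_j|^2$ and $\rho(t)=(1+t)^{-2}$, let

$$
\dot p_i=-\frac\kappa Mp_i\big(|z_i|^2-\Lambda\big)+\rho\Big(\frac1{N+1}-p_i\Big). \tag{8}
$$

The *reference* $(\hat x,\hat u,\hat z)$ is the blend of the pool with weights $p$. It is computed by one more filter of the form (4).

**Guard.** At the start of each epoch set $y=-1$. Let

$$
\begin{gathered}
r=|z_0|^2+|\hat z|^2+|\hat x-x_0|^2,\qquad \Delta=|z_0|^2-|\hat z|^2+\nu r,\\
\dot y=\frac{\kappa\nu}M\Delta+y^-,\qquad \theta=1-\exp(-y^+).
\end{gathered} \tag{9}
$$

The applied input blends the baseline and the reference:

$$
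u=(1-\theta)u_0+\theta\hat u+F\big(x-(1-\theta)x_0-\theta\hat x\big). \tag{10}
$$

The selector looks for the best member. The guard moves away from the baseline only as far as the accumulated advantage can pay for a return to it.

**Theorem 1.** Let Assumption 1 hold. Let $d$ be locally square integrable with $D_1d$ locally bounded. The controller (8)–(10) has the following properties, where in 2)–4) the plant and the filters start from zero.

1) The closed loop has a unique solution on $[0,\infty)$, with finitely many epochs in each bounded interval. The vector $\chi$ of plant and filter states satisfies
$$
|\chi(t)|\le c_*\big(e^{-\mu_*t}|\chi(0)|+\bar d(t)\big),
$$
where $c_*,\mu_*>0$ depend only on the plant and the pool.

2) For every $t\ge0$,
$$
\int_0^t|z|^2\le\int_0^t|z_0|^2+\varepsilon\int_0^t|d|^2\le\big(\|G_{K_0}\|_\infty^2+\varepsilon\big)\int_0^t|d|^2 .
$$

3) For every window $T=[t_1,t_2]$,
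$$
\int_T|z|^2\le\min_i\int_T|z_i|^2+\mathcal R(T),\qquad
\int_T|z|^2\le V_N(\alpha(T))E(T)+\mathcal R(T), \tag{11}
$$
where, for a constant $c$ depending only on the plant,
$$
\mathcal R(T)=c\big(M_0+g^2\bar d(t_2)^2\big)\Big(\frac{g^2}\varepsilon+\log(N+1)+\log(1+t_1)\Big). \tag{12}
$$

4) Let $d$ be bounded and of infinite energy. For each $t$, split $[0,t]$ in any way into $L(t)$ windows $T_l$, and put $\beta_l=E(T_l)/E([0,t])$. If $L(t)=1$, or if $L(t)\log t=o(E([0,t]))$, then
$$
\frac{\int_0^t|z|^2}{\int_0^t|d|^2}\le\sum_l\beta_lV_N(\alpha(T_l))+o(1)\qquad(t\to\infty).
$$

**Proof of statement 1).** Adding (2) and (4) shows that each virtual loop is a stable linear system driven by $d$ alone. Hence $\mathcal P$ does not depend on $u$ and is locally bounded. The epochs are therefore locally finite, and $\mathcal P\le M$ almost everywhere.

The remaining equations form a cascade in the order $p,\hat x,y,x$. On each epoch, the right side of each equation is locally Lipschitz in its own state. Equation (8) preserves the simplex, and the other right sides grow at most linearly. This gives a unique global solution. Both $\hat x$ and $x$ obey (6) with $v$ in the convex hull of $v_0,\dots,v_N$. Since $A_F$ is Hurwitz, the bound on $\chi$ follows.

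**Preliminary estimates.** From now on the initial state is zero, and $c,c_1,\dots,c_4$ depend only on the plant. Let $\|e^{A_Ft}\|\le ce^{-\mu t}$ with $\mu>0$, and set

$$
m(t)=\sqrt{\mathcal P(t)}+\int_0^te^{-\mu(t-\tau)}\sqrt{\mathcal P(\tau)}\,d\tau .
$$

Subtract the baseline from (6). It follows that every blend of the pool, whatever its weights, satisfies $|(x,u,z)|\le cm$. We have $m\le c\sqrt M$. By (5) and Young's inequality, $\int_0^tm^2\le cg^2\int_0^t|d|^2$. Therefore

$$
r\le c_1M,\qquad \int_0^tr\le c_2g^2\int_0^t|d|^2. \tag{13}
$$

For either of our two blends, $|e|$ and $|z^a|$ are at most $c\sqrt M$, so $|z|^2-|z^a|^2\le c\sqrt M|e|$. On an interval inside one epoch, (7) gives $\int|e|\le c(\sqrt M+\int|f|)$. On such an interval we thus have

$$
\int\big(|z|^2-|z^a|^2\big)\le c_3\Big(M+\sqrt M\int|f|\Big). \tag{14}
$$

Next, suppose that $e(0)=0$ and $\dot e=A_Fe-f$, except for jumps $j_l$ at times $\tau_l$ at least $1/2$ apart. Then

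$$
\int_0^t|C_Fe|^2\le c_4\Big(\int_0^t|f|^2+\sum_{\tau_l<t}|j_l|^2\Big). \tag{15}
$$

For the part due to $f$, this is Young's inequality. For the jumps, integrate the Cauchy–Schwarz bound

$$
\Big(\sum_{\tau_l\le\tau}e^{-\mu(\tau-\tau_l)}|j_l|\Big)^2\le\frac1{1-e^{-\mu/2}}\sum_{\tau_l\le\tau}e^{-\mu(\tau-\tau_l)}|j_l|^2 .
$$

None of these constants depends on $\kappa$. We set

$$
1/\kappa=\max\{1,\ 2\|Y\|,\ 2c_1,\ 3c_2,\ c_3(1+2c_0),\ 2c_3\sqrt{c_1},\ 4c_1c_4\}. \tag{16}
$$

Since $|\Delta|\le2r$, the first term of $\dot y$ has modulus at most one. Hence $y\ge-1$ and $\dot y\le2$. In particular, $\theta=0$ during the first half unit of time of each epoch.

For the blend (10), write $z^\theta=(1-\theta)z_0+\theta\hat z$. Its forcing term is $f=\dot\theta(\hat x-x_0)$. Almost everywhere, $\dot\theta=(1-\theta)\kappa\nu\Delta/M$ when $y>0$, and $\dot\theta=0$ otherwise. So

$$
|f|\le\frac{2\kappa\nu}M(1-\theta)r^{3/2}. \tag{17}
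$$

**Proof of statement 2).** Let $\Phi_0(y)=y^+-\theta$. Then $\Phi_0'=\theta$ and $\Phi_0(-1)=0$. Also $\Phi_0\ge\theta^2/2$, because $y^+=-\log(1-\theta)$. Since $\theta y^-=0$, integration from the start of an epoch to any time within it gives

$$
\int\theta\Delta=\frac M{\kappa\nu}\Phi_0(y)\ge\frac{M\theta^2}{2\kappa\nu}.
$$

Let $M_l$ be the level of epoch $l$, and let $\theta_l$ be its final value of $\theta$. Put $\Theta=\sum_lM_l\theta_l^2$, summed over the epochs completed before $t$. Convexity gives $|z^\theta|^2\le|z_0|^2+\nu r-\theta\Delta$. Hence

$$
\int_0^t|z^\theta|^2\le\int_0^t\big(|z_0|^2+\nu r\big)-\frac\Theta{2\kappa\nu}. \tag{18}
$$

At the end of epoch $l$, the error $e$ jumps by $j_l=\theta_l(\hat x-x_0)$, and $|j_l|^2\le c_1M_l\theta_l^2$. A nonzero jump ends an epoch longer than $1/2$, so (15) applies. By (13) and (17), $|f|^2\le4\kappa^2\nu^2c_1^2r$. Using (16), we get

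$$
\frac2\nu\int_0^t|C_Fe|^2\le8\kappa^2c_1^2c_4\,\nu\int_0^tr+\frac{2c_1c_4}\nu\Theta\le\nu\int_0^tr+\frac\Theta{2\kappa\nu}. \tag{19}
$$

Finally, $|z^\theta|^2\le r$ and $\nu\le1$ imply

$$
|z|^2\le|z^\theta|^2+\nu r+\frac2\nu|C_Fe|^2 .
$$

When (18) and (19) are added, the terms in $\Theta$ cancel. This leaves $\int_0^t|z|^2\le\int_0^t|z_0|^2+3\nu\int_0^tr$. By (13) and (16), the last term is at most $\varepsilon\int_0^t|d|^2$.

**Proof of statement 3).** In Steps 1 and 2, all integrals are over an interval $[t',t'']$ inside one epoch.

*Step 1: the guard follows the reference.* Let $\Phi_1(y)=e^{-y}$ for $y\ge0$, and $\Phi_1(y)=1-y$ for $y<0$. Then $\Phi_1'=-(1-\theta)$, and $0<\Phi_1\le2$ on $[-1,\infty)$. By (9),

$$
\frac d{dt}\Phi_1\le-\frac{\kappa\nu}M(1-\theta)\Delta,\qquad\text{so}\qquad\int(1-\theta)\Delta\le\frac{2M}{\kappa\nu}.
$$

Convexity gives $|z^\theta|^2\le|\hat z|^2+(1-\theta)(\Delta-\nu r)$. By (13), (14), (16) and (17),

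$$
\int\big(|z|^2-|z^\theta|^2\big)\le c_3M+\nu\int(1-\theta)r .
$$

Combining these three bounds,

$$
\int|z|^2\le\int|\hat z|^2+c_3M+\frac{2M}{\kappa\nu}. \tag{20}
$$

*Step 2: the reference follows every member.* By (8), $\frac d{dt}\log p_i\ge\frac\kappa M(\Lambda-|z_i|^2)-\rho$. Since $\int_0^\infty\rho=1$,

$$
\int\Lambda\le\int|z_i|^2+\frac M\kappa\Big(1+\log\frac1{p_i(t')}\Big). \tag{21}
$$

Define the spreads

$$
S_x=\sum_ip_i|x_i-x^p|^2,\quad S_z=\sum_ip_i|z_i-z^p|^2,\quad S_Y=\sum_ip_i(x_i-x^p)^TY(x_i-x^p).
$$

Then $|z^p|^2=\Lambda-S_z$ and $|S_Y|\le\|Y\|M$.

Because $\sum_ip_i(x_i-x^p)=0$, we may replace $\dot x^p$ by $Ax^p+B_1d+B_2u^p$ when differentiating $S_Y$. Apply Lemma 1 to each pair $(x_i-x^p,u_i-u^p)$. Using also $|\dot p_i|\le\kappa p_i+\rho(p_i+\frac1{N+1})$ and $|x_i-x^p|^2\le4M$, we obtain

$$
\dot S_Y\le-S_x+c_0S_z+\|Y\|(\kappa S_x+8\rho M).
$$

Since $\kappa\|Y\|\le1/2$, integration gives

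$$
\int S_x\le2c_0\int S_z+20\|Y\|M. \tag{22}
$$

The forcing term of the reference is

$$
f=\sum_i\dot p_ix_i=-\frac\kappa M\sum_ip_i\big(|z_i|^2-|z^p|^2\big)(x_i-x^p)+\frac\rho{N+1}\sum_i(x_i-x^p).
$$

As $\big||z_i|^2-|z^p|^2\big|\le2\sqrt M|z_i-z^p|$, it satisfies $\sqrt M|f|\le\kappa(S_x+S_z)+2\rho M$. Now (14), (22) and (16) give

$$
\int|\hat z|^2\le\int(\Lambda-S_z)+c_3\kappa(1+2c_0)\int S_z+cM\le\int\Lambda+cM. \tag{23}
$$

*Step 3: summing over epochs.* We have $\dot p_i\ge-2p_i+\rho/(N+1)$, and $\rho$ decreases. Thus $p_i-\rho/(2(N+1))$, which is positive at the start of each epoch, stays positive. This bounds $p_i(t_1)$ from below in the first epoch that meets $T$. Every later epoch starts with $p_i=1/(N+1)$.

The levels of these epochs sum to at most $2M(t_2)\le2M_0+4g^2\bar d(t_2)^2$. Summing (20), (21) and (23) proves the first inequality in (11).

For the second, write $z_i=G_{K_i}(d\mathbf 1_T)+\zeta_i$ on $T$, where $\zeta_i$ is the response to the disturbance before $t_1$. By (5), $\int_T|\zeta_i|\le g\bar d(t_2)$. Both $z_i$ and $G_{K_i}(d\mathbf 1_T)$ are bounded on $T$ by $g\bar d(t_2)$. Parseval's identity then gives

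$$
\int_T|z_i|^2\le\sum_k\gamma_k(K_i)^2E_k(d\mathbf 1_T)+2g^2\bar d(t_2)^2 .
$$

The last term is absorbed into (12).

**Proof of statement 4).** Sum (11) over the windows. The residues total $O(1)$ if $L(t)=1$, and $O(L(t)\log t)$ in general. Divide by $E([0,t])$. ∎

**Remark 1.** Suppose the pool contains, for each $\Omega_k$, a design with in-band level $\gamma_k$. Suppose also that each window in statement 4) is dominated by one band, with degree tending uniformly to one. We then recover the second bound in (1), as a non-strict inequality, with $\epsilon_\infty=0$. Here $\beta_k$ is the share of disturbance energy in the windows dominated by $\Omega_k$, so it depends on $d$ alone. The controller does not need to know the windows or the bands.

**Remark 2.** If the rank conditions of Assumption 1 fail, append $\delta x$ and $\delta u$ to $z$. The enlarged plant is regular, and the squared gains of the pool members increase by $O(\delta^2)$. The gain bounds of Theorem 1 therefore hold for every stabilizable plant with an arbitrarily small loss, and with constants depending on $\delta$.

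## IV. Optimality of the Gain and of the Residue

### A. A lower bound for all controllers

**Assumption 2.** $D_1=0$, and $B_1$ has full column rank.

Assumptions 1 and 2 hold throughout this section, and $x(0)=0$. A controller is *admissible* if it is a causal map $d\mapsto u$ from $L_2^+$ to $L_2^+$ that gives $x\in L_2^+$ and a finite gain from $d$ to $z$. It may be nonlinear, time-varying and infinite-dimensional, and it may read $d$. The controller of Theorem 1 is admissible, by the bound $|(x,u,z)|\le cm$.

With $v=u-Fx$ we have $z=Hd+Uv$, where

$$
H=C_F(sI-A_F)^{-1}B_1,\qquad U=D_2+C_F(sI-A_F)^{-1}B_2 .
$$

By (3), $U^*U=I$ on the imaginary axis. Put $R=U^*H$ and $\Pi=H^*(I-UU^*)H\ge0$. Both are rational and vanish at infinity. We obtain the standard decomposition

$$
\|z\|^2=\langle\Pi d,d\rangle+\|v+Rd\|^2. \tag{24}
$$

Let $\underline\gamma(\omega)^2$ be the largest eigenvalue of $\Pi(\jmath\omega)$, and let $\underline\gamma_k=\sup_{\Omega_k}\underline\gamma$. This is the gain on $\Omega_k$ of the optimal noncausal law $v=-Rd$.

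For $d\in L_2^+$, let $\Gamma d$ be the restriction of $Rd$ to negative times. This Hankel operator has finite rank. Since $v$ vanishes at negative times,

$$
\|z\|^2\ge q(d):=\langle\Pi d,d\rangle+\|\Gamma d\|^2. \tag{25}
$$

We use two classical facts.

- *Spectral factorization* [18, Ch. 13]. A proper real-rational matrix that is finite, Hermitian and uniformly positive definite on the imaginary axis equals $W^*W$ there, with $W^{\pm1}\in RH_\infty$.
- *Nehari's theorem* [19]. For a proper real-rational matrix without imaginary poles, the $L_\infty$ distance to $RH_\infty$ is attained and equals the norm of its Hankel operator.

**Lemma 2.** Let $w(\omega)$ be a bounded, even, real rational function with $\inf(w-\underline\gamma^2)>0$. Suppose $q(d)\le\langle wd,d\rangle$ on $L_2^+$. Then some $Q\in RH_\infty$ satisfies $\sigma_{\max}(H+UQ)^2\le w$ on the imaginary axis. Moreover, the law $v=Q_\tau d$ with $Q_\tau=Q/(1+\tau s)$ is realized by a member of $\mathbb K$. It satisfies $\sigma_{\max}(H+UQ_\tau)^2\le w+O(\tau)$, uniformly in $\omega$, as $\tau\downarrow0$.

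*Proof.* Factor $wI-\Pi=W^*W$. The hypothesis says that $\|\Gamma W^{-1}\|\le1$. Nehari's theorem gives $Q_1\in RH_\infty$ with $\|RW^{-1}+Q_1\|_\infty\le1$. Take $Q=Q_1W$ and use (24). The estimate for $Q_\tau$ follows from

$$
R+Q_\tau=\frac{R+Q}{1+\tau s}+\frac{\tau sR}{1+\tau s},
$$

since $sR$ is bounded on the imaginary axis.

Let $(A_Q,B_Q,C_Q)$ be a stable realization of $Q_\tau$, and let $B_1^\dagger B_1=I$. Use the controller

$$
\eta=\xi+B_QB_1^\dagger x,\qquad\dot\xi=A_Q\eta-B_QB_1^\dagger(Ax+B_2u),\qquad u=Fx+C_Q\eta .
$$

Then $\dot\eta=A_Q\eta+B_Qd$, so the loop is internally stable and $v=Q_\tau d$. ∎

**Lemma 3.** Suppose $q(d)\le\sum_k\lambda_kE_k(d)$ on $L_2^+$. For every $\delta>0$, some $K\in\mathbb K$ has $\gamma_k(K)^2\le\lambda_k+\delta$ for all $k$. In particular, $\gamma_*^2=\sup_{\|d\|=1}q(d)$.

*Proof.* Let $\lambda(\omega)=\lambda_k$ on $\Omega_k$. By shift invariance and density, $\langle\Pi d,d\rangle\le\langle\lambda d,d\rangle$ on $L_2(\mathbb R)$. Hence $\underline\gamma^2\le\lambda$. Define

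$$
w_n(\omega)=\max\Big\{\underline\gamma(\omega)^2,\ \inf_{\omega'}\big(\lambda(\omega')+n|\omega-\omega'|\big)\Big\}.
$$

These functions are even, continuous, and constant for large $|\omega|$. They lie between $\underline\gamma^2$ and $\lambda$, and they converge to $\lambda$ away from the band edges.

We claim that $q(d)\le\langle(w_n+\delta)d,d\rangle$ on $L_2^+$ for some $n$. If not, there are unit vectors $d_n$ with

$$
\|\Gamma d_n\|^2>\|\Xi_n^{1/2}d_n\|^2\ge\delta,\qquad\Xi_n=(w_n+\delta)I-\Pi .
$$

Along a subsequence, $d_n$ converges weakly to some $d$. Since $\Gamma$ has finite rank, $\Gamma d_n\to\Gamma d$ in norm, so $d\ne0$. The multipliers $\Xi_n^{1/2}$ are uniformly bounded and converge almost everywhere. Hence $\Xi_n^{1/2}d_n$ converges weakly to $((\lambda+\delta)I-\Pi)^{1/2}d$. Weak lower semicontinuity of the norm gives $q(d)\ge\langle\lambda d,d\rangle+\delta\|d\|^2$, a contradiction.

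Polynomial approximation in the variable $1/(1+\omega^2)$ gives a rational $w$ between $w_n+\delta$ and $w_n+2\delta$. Lemma 2 now gives $\gamma_k(K)^2\le\lambda_k+3\delta$, and $\delta$ is arbitrary. The formula for $\gamma_*$ follows from (25) and the case of equal $\lambda_k$. ∎

### B. The optimal gain for each dominance degree

On the simplex of dominance degrees, define

$$
V(\alpha)=\inf_{K\in\mathbb K}\sum_k\alpha_k\gamma_k(K)^2 .
$$

This is the level that a linear design can guarantee when $\alpha$ is known in advance.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\delta\le1$.

1) $V$ is concave and continuous, and its maximum is $\gamma_*^2$. At the vertex $\alpha_k=1$ it equals the noncausal value $\underline\gamma_k^2$.

2) There is a finite pool for which the controller of Theorem 1, with $\varepsilon=\delta/2$, has squared $L_2$ gain at most $\gamma_*^2+\delta$ and satisfies, on every window,
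$$
\int_T|z|^2\le\big(V(\alpha(T))+\delta\big)E(T)+\mathcal R(T).
$$

3) Take any admissible controller and any $\alpha$ with positive entries. For all large $n$ there are compactly supported disturbances $d_n$, bounded uniformly in $n$, such that
$$
\|d_n\|^2=n,\qquad\alpha(d_n)\to\alpha,\qquad\|z\|^2\ge(V(\alpha)-\delta)\|d_n\|^2 .
$$

**Proof of statement 1).** As an infimum of linear functions, $V$ is concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous [20, Thm. 10.2], so $V$ is continuous. Clearly $V\le\gamma_*^2$. By (25), $V(\alpha(d))\|d\|^2\ge q(d)$. Lemma 3 therefore gives $\max V=\gamma_*^2$.

By (24), the value at the $k$th vertex is at least $\underline\gamma_k^2$. For the reverse bound, fix $\delta'>0$. By Lemma 3, it suffices to find $n$ such that all unit vectors in $L_2^+$ satisfy

$$
q(d)\le(\underline\gamma_k^2+\delta')E_k(d)+n(1-E_k(d)).
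$$

Suppose that, for each $n$, a unit vector $d_n$ violates this. Since $q$ is bounded, $E_k(d_n)\to1$. Any weak limit lies in $L_2^+$, and its transform vanishes outside $\Omega_k$. It is therefore zero, because a nonzero Hardy function cannot vanish on a set of positive measure [21, Ch. II]. Thus $\Gamma d_n\to0$ and $\limsup q(d_n)\le\underline\gamma_k^2$, a contradiction.

**Proof of statement 2).** For each $\alpha$, some $K$ satisfies $\sum_k\alpha_k\gamma_k(K)^2<V(\alpha)+\delta$. By continuity this holds on a neighborhood of $\alpha$. Finitely many such neighborhoods cover the simplex. Take their controllers, add a baseline with $\|G_{K_0}\|_\infty^2\le\gamma_*^2+\delta/2$, and apply Theorem 1.

**Proof of statement 3).** We may assume $V(\alpha)>\delta$; otherwise only the construction of $d_n$ below is needed. A *burst* is a smooth signal with compact support in $(0,\infty)$. Write $\mathbf E=(E_1,\dots,E_J)$ and define, over finite families of bursts,

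$$
\widetilde V(\beta)=\sup\Big\{\sum_jq(b_j):\ \sum_j\mathbf E(b_j)=\beta\Big\}.
$$

This function is finite, concave and positively homogeneous on its domain. Long narrow-band bursts bring $\mathbf E(b)$ arbitrarily close to each unit vector. So the domain contains every vector with positive entries.

At the interior point $\alpha$, the function has a supergradient $\lambda$ [20, Thm. 23.4]. By homogeneity, $\widetilde V(\alpha)=\lambda\cdot\alpha$ and $\widetilde V(\beta)\le\lambda\cdot\beta$. Hence $q(b)\le\lambda\cdot\mathbf E(b)$ for all bursts, and by density on $L_2^+$. Lemma 3 gives $V(\alpha)\le\widetilde V(\alpha)$.

We can thus choose bursts $b_1,\dots,b_{n_0}$, supported in a common interval $(0,t_0)$, with

$$
\sum_j\mathbf E(b_j)=\alpha,\qquad\sum_jq(b_j)\ge V(\alpha)-\delta/2 .
$$

Repeat this list $n$ times. Shift its $l$th entry by $(l-1)t_0$ and call the result $b^l$. Let $d=\sum_l\sigma_lb^l$, with independent uniform signs $\sigma_l$. Then $\|d\|^2=n$, and $\mathbb E\langle\Pi d,d\rangle=n\sum_j\langle\Pi b_j,b_j\rangle$.

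By causality, $v(t)$ does not depend on the signs with $(l-1)t_0\ge t$. Averaging over those signs gives

$$
\mathbb E|v(t)+(Rd)(t)|^2\ge\sum_{l:(l-1)t_0\ge t}|(Rb^l)(t)|^2 .
$$

The right side integrates over $\mathbb R$ to $n\sum_j\|\Gamma b_j\|^2$. By (24), $\mathbb E\|z\|^2\ge n(V(\alpha)-\delta/2)$. If $\gamma$ is the controller's gain, then always $\|z\|^2\le\gamma^2n$. So $\|z\|^2\ge n(V(\alpha)-\delta)$ with probability at least $\delta/(2\gamma^2)$.

Finally, $E_k(d)$ is a quadratic form in the signs, with mean $n\alpha_k$. Its matrix has norm at most one, since the $b^l$ are orthogonal and have norm at most one. Its variance is therefore at most $2nn_0$. By Chebyshev's inequality, $|E_k(d)-n\alpha_k|\le n^{2/3}$ for all $k$ with probability tending to one. For large $n$, some choice of signs has both properties. ∎

**Remark 3.** By statement 3), no admissible controller guarantees a continuous gain profile that falls below $V$ anywhere. This remains true if a residue $o(\|d\|^2)$ is allowed for uniformly bounded disturbances. Thus statement 2) is optimal up to $\delta$ among bounds expressed through dominance degrees.

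### C. The optimal residue

Fix $K_1,\dots,K_N\in\mathbb K$ and define

$$
\mathcal R_*(\varepsilon)=\inf\ \sup_{d\in L_2^+,\ \|d\|_\infty\le1}\Big(\|z\|^2-\min_{1\le i\le N}\|z_i\|^2\Big).
$$

The infimum is over admissible controllers with squared gain at most $\gamma_*^2+\varepsilon$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $\gamma_*>\sup_\omega\underline\gamma(\omega)$ and that $\gamma_k(K_i)<\gamma_*$ for some $i,k$. Then there are $c_-,c_+>0$, depending on the plant, the bands and the pool, such that

$$
\frac{c_-}\varepsilon\le\mathcal R_*(\varepsilon)\le\frac{c_+}\varepsilon\qquad\text{for all sufficiently small }\varepsilon>0 .
$$

Moreover $\mathcal R_*(0)=\infty$. Both lower bounds remain true if $\|z_i\|^2$ is replaced by the larger quantity $\sum_l\gamma_l(K_i)^2E_l(d)$.

**Proof of the upper bound.** Apply Lemma 2 with $w=\gamma_*^2$. It gives $Q$ such that $G_*=H+UQ$ has norm at most $\gamma_*$. Take $Q_\tau$ as the baseline, with $\tau\le1$ so small that its squared gain is at most $\gamma_*^2+\varepsilon/2$.

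The norm $\int_0^\infty(1+t)\|\cdot\|\,dt$ is submultiplicative under convolution. The kernel of $1/(1+\tau s)$ has norm $1+\tau\le2$. Hence $g$ in (5) can be chosen independently of $\varepsilon$. Apply Theorem 1 with parameters $\varepsilon/2$ and $M_0=1$ on $T=[0,t]$, and let $t\to\infty$.

**Proof of the lower bounds.**

*Step 1: a worst-case signal.* Let $W^*W=\gamma_*^2I-\Pi$. The operator $\Gamma W^{-1}$ has norm exactly one, since a smaller norm would give $\sup_{\|d\|=1}q(d)<\gamma_*^2$. It is a rational Hankel operator, so it attains its norm at a decaying exponential polynomial. Applying $W^{-1}$ and normalizing gives $\psi\in L_1\cap L_2^+$ with $\|\psi\|=1$ and $q(\psi)=\gamma_*^2$.

The nonnegative form $\gamma_*^2\|\cdot\|^2-q$ vanishes at $\psi$. So the bilinear form of $q$ satisfies $q(d,\psi)=\gamma_*^2\langle d,\psi\rangle$ on $L_2^+$.

Put $\zeta=G_*\psi$. Since $\|\zeta\|^2\le\gamma_*^2=q(\psi)$, (24) forces $Q\psi+R\psi=\Gamma\psi$. Polarizing (24), the zero-state response $z$ to any $d,v\in L_2^+$ satisfies

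$$
\langle z,\zeta\rangle=\langle\Pi d,\psi\rangle+\langle v+Rd,\Gamma\psi\rangle=q(d,\psi)=\gamma_*^2\langle d,\psi\rangle .
$$

After time $t$, the output is the sum of a zero-state response and the free response from $x(t)$. Therefore

$$
\langle z,\zeta(\cdot-t)\rangle=\gamma_*^2\langle d,\psi(\cdot-t)\rangle+\ell^Tx(t),\qquad\ell=\int_0^\infty e^{A_F^T\tau}C_F^T\zeta(\tau)\,d\tau. \tag{26}
$$

*Step 2: a nearly optimal controller keeps $\ell^Tx$ small.* Consider an admissible controller with squared gain at most $\gamma^2=\gamma_*^2+\varepsilon$. Given $d$, $t$ and $a\in\mathbb R$, apply the disturbance $d\mathbf 1_{[0,t]}+a\psi(\cdot-t)$. By causality it produces the same $x(t)$ as $d$ does. From (26) and the Cauchy–Schwarz inequality,

$$
\big(\gamma_*^2a+\ell^Tx(t)\big)^2\le\gamma_*^2\gamma^2\big(\|d\|^2+a^2\big).
$$

Hence $2a\,\ell^Tx(t)\le\varepsilon a^2+\gamma^2\|d\|^2$ for every $a$. This gives

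$$
|\ell^Tx(t)|\le\gamma\sqrt\varepsilon\,\|d\|, \tag{27}
$$

including when $\varepsilon=0$.

*Step 3: a narrow-band test signal.* Let $d=\psi*\varphi$ for a scalar $\varphi\in L_1[0,\infty)$. Multiply (26) by $\varphi(t)$ and integrate over $t$. Since $\zeta*\varphi=G_*d$, (27) gives

$$
\gamma_*\|z\|\|d\|\ge\langle z,G_*d\rangle\ge\gamma_*^2\|d\|^2-\gamma\sqrt\varepsilon\,\|d\|\|\varphi\|_1. \tag{28}
$$

Choose $\omega_0>0$ in the interior of $\Omega_k$ at which the rational transform of $\psi$ is nonzero. Take

$$
\varphi(t)=\cos(\omega_0t)\,\mathbf 1_{[0,t_0]}(t)/\|\psi\|_1 .
$$

Then $\|d\|_\infty\le1$ and $\|\varphi\|_1=O(t_0)$. As $t_0\to\infty$, the normalized energy spectrum of $\varphi$ concentrates at $\pm\omega_0$. The transform of $\psi$ is bounded and continuous. So $\|d\|^2/t_0$ tends to a positive limit, and $\alpha_k(d)\to1$.

Fix $\gamma_k(K_i)<\gamma'<\gamma''<\gamma_*$. For large $t_0$,

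$$
\|z_i\|^2\le\sum_l\gamma_l(K_i)^2E_l(d)\le\gamma'^2\|d\|^2 .
$$

For $\varepsilon\le1$, (28) gives $\|z\|/\|d\|\ge\gamma_*-O(\sqrt{\varepsilon t_0})$, with a constant independent of the controller. Hence there is $c'>0$ such that $\|z\|\ge\gamma''\|d\|$ whenever $t_0$ is large and $\varepsilon t_0\le c'$. The excess energy is then at least $(\gamma''^2-\gamma'^2)\|d\|^2$, which grows linearly in $t_0$. For small $\varepsilon>0$, take $t_0=c'/\varepsilon$. For $\varepsilon=0$, let $t_0\to\infty$. ∎

**Remark 4.** Under the hypotheses of Theorem 3, an exactly $H_\infty$-optimal controller has gain $\gamma_*$ on suitable signals concentrated in any band, by (28). Any positive margin removes this obstruction in the long run. The margin determines the time needed to become frequency-selective, which is of order $1/\varepsilon$ in the worst case.

## V. Example

We give an analytic example and report no simulations. Consider

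$$
\dot x=x+d+u,\qquad z=(x,u)^T,
$$

with $\Omega_1=(-1,1)$ and $\Omega_2$ its complement. Assumptions 1 and 2 hold. Minimizing $|x|^2+|u|^2$ subject to $(\jmath\omega-1)x-u=1$ gives $\underline\gamma(\omega)^2=1/(2+\omega^2)$. So $\underline\gamma_1^2=1/2$ and $\underline\gamma_2^2=1/3$.

For $K\in\mathbb K$, stability forces the transfer function from $d$ to $u$ to equal $-1$ at $s=1$. The Poisson measure at $s=1$ gives each band mass $1/2$. Jensen's inequality for Hardy functions [21, Ch. II] then yields

$$
\gamma_1(K)\gamma_2(K)\ge1 .
$$

The feedback $u=-ax$ with $a>1$ has squared gain $(1+a^2)/(a-1)^2$, which tends to one. Hence $\gamma_*=1$. The table compares squared gains. The two band columns refer to bounded disturbances whose energy tends to infinity and whose dominance degree tends to one.

| Controller | Low band | High band | Worst case |
|---|---|---|---|
| Linear, nearly $H_\infty$-optimal | $\ge1/(1+\delta)$ | $\ge1/(1+\delta)$ | $\le1+\delta$ |
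| Linear, tuned to the low band | $\le1/2+\delta$ | $\ge2/(1+2\delta)$ | $\ge2/(1+2\delta)$ |
| Linear, tuned to the high band | $\ge3/(1+3\delta)$ | $\le1/3+\delta$ | $\ge3/(1+3\delta)$ |
| Theorem 2 | $\le1/2+\delta$ | $\le1/3+\delta$ | $\le1+\delta$ |

Since $\gamma_*^2=1>1/2$, Theorem 3 applies to every pool with a band gain below one.

The aircraft benchmark of [1] also satisfies Assumptions 1 and 2. Its matrix $A$ is Hurwitz, $D_1=0$, and $B_1,D_2$ have full column rank. A zero output forces the input and the pitch rate to vanish, and then the angle of attack, so there are no invariant zeros. Theorems 1 and 2 therefore apply to it.

## VI. Conclusion

For regular plants, blending gives an $L_2$ gain bound without residue together with an explicit frequency-dependent bound on every window. Under Assumption 2, the resulting gain profile can be made optimal to any accuracy among admissible causal controllers. Under the hypotheses of Theorem 3, the order $1/\varepsilon$ of the residue is optimal as well. We have not shown that the logarithmic terms in (12) are necessary, nor bounded the size and order of the pool in Theorem 2. Measurement noise and model error are not treated.
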